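# Acceleration without Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Abernethy derived Nesterov's method as the weighted average of the plays in a repeated zero-sum game, the Fenchel game. Optimistic dynamics are often valued because the plays themselves converge, and we ask whether that happens here. The answer depends on the dimension. In dimension at most three, the plays converge to a minimizer of every smooth convex function that has one. In dimension ten there is a smooth convex function whose unique minimizer the plays circle forever, at a distance tending to a positive constant. On this one function, the error of Nesterov's method is asymptotic to $c/t^2$ with $c>0$. So the $o(1/t^2)$ rate known for variants with more damping fails for the original momentum $(t-1)/(t+2)$. We also show that in dimension at most seven, no function keeps the error above $c/t^2$ at every step.

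## 1 Introduction

When two no-regret learners play a convex-concave game, their time averages approach equilibrium. Their actual plays may cycle [14]. In many games optimism removes the cycling and gives *last-iterate convergence* [5, 7, 17].

Wang and Abernethy [21] found another use for optimism. To minimize a smooth convex $f$, they consider the *Fenchel game* with payoff $g(x,y)=\langle x,y\rangle-f^*(y)$ and give round $t$ the weight $t$. The $y$-player runs optimistic follow-the-leader, and the $x$-player runs online gradient descent. The weighted average $\bar x_t$ of the plays $x_1,\dots,x_t$ is then Nesterov's iterate, and a regret bound gives $f(\bar x_t)-\min f=O(1/t^2)$.

Do the plays $x_t$ converge too? We prove the following.

1. If $d\le3$, the plays converge to a minimizer, and $f(\bar x_t)-\min f=o(1/t^2)$.
2. If $d\ge10$, even best-iterate convergence fails. For every step size there are a smooth convex $f$ and a starting point with $\inf_t f(x_t)>\min f$.
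3. In the same example, $t^2(f(\bar x_t)-\min f)$ has a positive limit, and Nesterov's iterates trace a path of infinite length.
4. If $d\le7$, then $\liminf_t t^2(f(\bar x_t)-\min f)=0$.

We do not settle convergence of the plays for $4\le d\le9$, or item 4 for $d=8,9$. Our example has a Lipschitz gradient, and we claim no further regularity for it.

**Related works:** For Nesterov's method with momentum $(t-1)/(t+\alpha-1)$ and $\alpha>3$, the iterates converge [6]. Attouch and Peypouquet [3] showed that the error is then $o(1/t^2)$ and the steps have length $o(1/t)$. The Fenchel game gives the critical value $\alpha=3$. There, convergence of $\bar x_t$ was proved by Jang and Ryu [10] and by Boţ, Fadili and Nguyen [4], and Lemma 1 reuses their argument. Convergence of $x_t$ is the stronger statement that the steps are also $o(1/t)$.

For the critical differential equation of [19], the nonsmooth function $|x|$ makes the rate $1/t^2$ tight [1, 2]. Ryu [18] found a trajectory of infinite length for a differentiable potential. These examples do not cover the discrete method, which dissipates additional energy (Lemma 1). The tight examples from performance estimation [8, 20] use a different function for each horizon.

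We prescribe a rotating trajectory and interpolate a convex function through it, as Goujaud, Taylor and Dieuleveut [9] did for the heavy-ball method. The closest constructions are those of Pokutta and Stellato [16] and Pasechnyuk-Vilensky and Takáč [15]. They use orthogonal sums of spirals with different frequencies to obtain exact linear rates under strong convexity, with a fixed share of the energy in each plane. Our construction passes the energy from plane to plane infinitely often, with summable losses.

## 2 Preliminaries

**Setting.** The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient in the Euclidean norm, and attains its minimum, which we take to be $0$. We write $A_t=t(t+1)/2$.

**The game dynamics.** With weights $\alpha_t=t$, the strategies of [21] are as follows.

> **Algorithm 1.** Given $x_0$, for $t=1,2,\dots$ set
> $$\tilde x_t=\frac{A_{t-1}\bar x_{t-1}+t\,x_{t-1}}{A_t},\quad y_t=\nabla f(\tilde x_t),\quad x_t=x_{t-1}-\gamma_t t\,y_t,\quad \bar x_t=\frac{A_{t-1}\bar x_{t-1}+t\,x_t}{A_t}.$$

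We take $\gamma_t=\gamma(1+a/t)$ with $a\in\{0,1\}$. This covers both learning rates that [21] uses to recover Nesterov's methods. Put $v_t=x_{t-1}-x_t$ and $\eta_t=\gamma_tt^2/A_t\le2\gamma$. Then
$$\tilde x_t-\bar x_t=\tfrac2{t+1}v_t=\eta_ty_t,\qquad \bar x_t-\bar x_{t-1}=\tfrac2{t+1}(x_t-\bar x_{t-1}).\tag{1}$$
The $x$-player's loss is $h_t(x)=g(x,y_t)=f(\tilde x_t)+\langle y_t,x-\tilde x_t\rangle\le f(x)$. Our first lemma is the regret calculation of [21] with the negative terms kept.

**Lemma 1.** *Let $2\gamma L<1$. For every minimizer $u$, the quantity $W_t(u)=\gamma_tA_tf(\bar x_t)+\frac12\|x_t-u\|^2$ is nonincreasing, and*
$$\sum_t t\,|h_t(u)|<\infty,\qquad \sum_t\|v_t\|^2<\infty.$$
*For any two minimizers $u,u'$, the sequence $\langle x_t,u-u'\rangle$ converges. The averages $\bar x_t$ converge to a minimizer.*

*Proof.* Since $h_t$ is affine and $f$ is smooth,
$$A_tf(\bar x_t)\le A_{t-1}f(\bar x_{t-1})+t\,h_t(u)+t\langle y_t,x_t-u\rangle+\frac{Lt^2}{2A_t}\|v_t\|^2 .$$
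Multiply by $\gamma_t$, which is nonincreasing, and use $2\langle v_t,x_t-u\rangle=\|x_{t-1}-u\|^2-\|x_t-u\|^2-\|v_t\|^2$. With $W_0(u)=\frac12\|x_0-u\|^2$, this gives
$$W_t(u)\le W_{t-1}(u)+\gamma_tt\,h_t(u)-\tfrac12(1-2\gamma L)\|v_t\|^2 .$$
As $h_t(u)\le0$, the first claims follow. The difference $W_t(u)-W_t(u')$ converges, so $\langle x_t,u-u'\rangle$ and its average $\langle\bar x_t,u-u'\rangle$ converge. The sequence $\bar x_t$ is bounded and its cluster points are minimizers. Taking two of them as $u,u'$ shows that they coincide. ∎

## 3 Convergence of the Plays via a Volume Argument

In this section $2\gamma L<1$, and we translate so that $\bar x_t\to0$. Let $W_\infty=\lim W_t(0)$. Sums over $t$ range over the window $T<t\le2T$, and $o(1)$ refers to $T\to\infty$. Constants may depend on the trajectory.

### 3.1 Analysis of the movement of the x-player

A persistent oscillation of $x_t$ pins the later averages in the direction of the oscillation. To express this, let $K_T$ be the closed convex hull of the points $\pm\bar x_s$, $s\ge T$, together with the ball of radius $T^{-1/2}$ about $0$.

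**Lemma 2.** *There is a constant $C$ such that for every integer $M\ge1$,*
$$\sup_{u\in K_{MT}}\sum_t|\langle v_t,u\rangle|\le \frac C{M^2}+o(1).$$

*Proof.* The sum is a seminorm in $u$, so it suffices to check the generators of $K_{MT}$. On the ball it is at most $(\sum_t\|v_t\|^2)^{1/2}=o(1)$.

Let $u=\bar x_s$ with $s\ge MT$. Then $\langle y_t,u\rangle=h_t(u)-h_t(0)\le f(u)+|h_t(0)|$, and $f(u)=O((MT)^{-2})$. By Lemma 1, the positive parts of $\langle v_t,u\rangle$ sum to $O(M^{-2})+o(1)$. The signed sum is $\langle x_T-x_{2T},u\rangle=o(1)$, uniformly in $s$. So the negative parts obey the same bound. ∎

**Lemma 3.** *We have*
$$\langle v_t,\bar x_t\rangle\ge\tfrac2{t+1}\big(\gamma_tA_tf(\bar x_t)-\|v_t\|^2\big),\tag{2}$$
*and $\sum_t\langle v_t,\bar x_t\rangle\ge\frac12W_\infty-o(1)$.*

*Proof.* Convexity and smoothness give $\langle y_t,\tilde x_t\rangle\ge f(\tilde x_t)\ge f(\bar x_t)$, and (2) follows from (1). Summation by parts, with $\bar x_t\to0$ and $v_t\to0$, gives
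$$\sum_t\langle v_t,\bar x_t\rangle=\sum_t\langle x_{t-1},\bar x_t-\bar x_{t-1}\rangle+o(1)=\sum_t\tfrac2{t+1}\|x_t\|^2+o(1).$$
Adding half of this identity to the sum of (2) yields $\frac32\sum_t\langle v_t,\bar x_t\rangle\ge(2\log2)W_\infty-o(1)$. ∎

### 3.2 Analysis of the volume

By John's theorem there is a centered ellipsoid $\mathcal E$ with $d^{-1/2}\mathcal E\subset K_T\subset\mathcal E$. Its semi-axes satisfy $T^{-1/2}\le r_j=o(1)$. In its principal coordinates define
$$\zeta_t=(\bar x_{t,j}/r_j)_j,\qquad \pi_t=(r_jv_{t,j})_j .$$
Then $\|\zeta_t\|\le1$ and $\langle\pi_t,\zeta_t\rangle=\langle v_t,\bar x_t\rangle$. Lemma 2 with $M=1$ gives $\sum_t\|\pi_t\|=O(1)$.

**Lemma 4.** *Let $k\ge1$ and $\varepsilon>0$. Suppose that $\sum_t\operatorname{dist}(\pi_t,H)\ge\varepsilon$ for all large $T$ and every subspace $H$ of dimension less than $k$. Then $d\ge4k$.*

*Proof.* Let $Z=\sum_t[-\pi_t,\pi_t]$. For each such $H$, some vector $e$ in an orthonormal basis of $H^\perp$ satisfies $\sum_t|\langle\pi_t,e\rangle|\ge\varepsilon/d$. So $Z$ has a point at distance at least $\varepsilon/d$ from $H$. Choosing points greedily, we obtain $\ell_1,\dots,\ell_k\in Z$ spanning a parallelepiped of $k$-volume at least $(\varepsilon/d)^k$.

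Fix $M\ge2$ and scale the coordinates so that $\mathcal E$ is the unit ball. By Lemma 2, for large $T$ the set $K_{MT}$ lies in this ball and in the $k$ slabs $|\langle\ell_j,\cdot\rangle|\le2C/M^2$. Hence
$$\operatorname{vol}K_{MT}\le C'M^{-2k}\operatorname{vol}K_T,$$
with $C'$ independent of $M$. Iterate along $T,MT,M^2T,\dots$. Since $K_{M^nT}$ contains a ball of radius $(M^nT)^{-1/2}$, we must have $C'M^{-2k}\ge M^{-d/2}$. Let $M\to\infty$. ∎

### 3.3 Convergence in low dimension

**Theorem 1.** *Run Algorithm 1 with $2\gamma L<1$.*

*(i) If $d\le3$, then $x_t$ converges to a minimizer and $f(\bar x_t)=o(1/t^2)$.*

*(ii) If $d\le7$, then $\liminf_t t^2f(\bar x_t)=0$.*

*Proof.* If $W_\infty>0$, Lemma 3 gives $\sum_t\|\pi_t\|\ge W_\infty/4$ for large $T$. Lemma 4 with $k=1$ then forces $d\ge4$. So $W_\infty=0$ when $d\le3$, which is (i). Part (ii) uses $k=2$ and is proved in Appendix A. ∎

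## 4 A Game in Which the Plays Never Approach the Optimum

We identify $\mathbb R^{10}$ with $\mathbb C^5$. Replacing $f$ by $\gamma f$, we may assume $\gamma=1$.

Think of $A_t$ as time and $S_t=A_t\bar x_t$ as a position. Algorithm 1 then describes a particle with velocity $x_t$, subject to the force $-y_t$. If $f$ is a cone, the continuous limit has no friction, and the particle can stay on a circle forever. The average $S_t/A_t$ then shrinks like $t^{-2}$, which is too fast for a smooth function. We therefore let five planes take turns carrying the motion. While a plane rests, its slope flattens at almost no cost in energy.

### 4.1 Passing the energy between planes

Let $\tau$ denote logarithmic time. Plane $j$ will have squared speed $E_j(\tau)$. Its radius will shrink at rate $\rho_j$, and its slope at rate $\kappa_j$.

**Lemma 5.** *There are smooth functions $E_j>0$, $\rho_j>0$, $\kappa_j\ge0$ on $\mathbb R$, for $j=1,\dots,5$, with the following properties. Here $E=\sum_jE_j$.*

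*(a) $E_j'=(1-\rho_j-\kappa_j)E_j$ and $\sum_j\big(\frac12E_j'+(1-\rho_j)E_j\big)=0$.*

*(b) The functions $\rho_j,\kappa_j$ and each of their derivatives are bounded. For $\tau\le0$ we have $\rho_j=1$ and $\kappa_j=0$. For $\tau\ge1$ we have $\rho_j,\kappa_j\ge c\tau^{-2}$, where $c>0$.*

*(c) As $\tau\to\infty$, we have $E\downarrow E_\infty>0$, $E'\to0$, $\log E_j=o(\tau)$, and $\int_0^\tau\rho_j=\tau/5+o(\tau)$.*

*(d) For each $j$, $E_j/E\to1$ uniformly along some sequence of unit intervals tending to infinity.*

The proof is in Appendix B. Given $N\ge2$ and $\lambda\in[1,2]^5$, set
$$r_j=\frac{\exp(-\int_0^\tau\rho_j)}{N\lambda_j},\qquad c_j=\frac{e^{-\tau}E_j}{r_j},\qquad \omega_j=\frac{\sqrt{E_j}}{r_j},\qquad \theta_j=\int_0^\tau\omega_j .$$
Then $r_j'=-\rho_jr_j$ and $c_j'=-\kappa_jc_j$. The continuous versions of the average, the play and the gradient are
$$z=(r_je^{i\theta_j})_j,\qquad X=z+z',\qquad Y=-e^{-\tau}X'.$$
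In particular,
$$X_j=\big((1-\rho_j)r_j+i\sqrt{E_j}\big)e^{i\theta_j}.\tag{3}$$
Both $X$ and $Y$ are bounded on $\mathbb R$, and $\|X\|^2\ge E_\infty$. As $\tau\to\infty$, we have $z\to0$ and $\|X\|^2\to E_\infty$.

### 4.2 Analysis of convexity along the trajectory

For a curve $G$ in $\mathbb C^5$ define
$$\mathcal D[G](\tau,\sigma)=\int_\sigma^\tau\langle G(s)-G(\sigma),z'(s)\rangle\,ds .$$
If $G$ is the gradient of a function along $z$, this is its Bregman divergence between $z(\tau)$ and $z(\sigma)$. For a pair $\sigma,\tau$ write
$$m=\min(\sigma,\tau),\qquad u=|\tau-\sigma|,\qquad \psi=\min(1,u)\min(1,e^{m/5}u).$$

**Lemma 6.** *One can choose $N$ and $\lambda$ so that, for every $\tau_0<0$, there is $c>0$ with*
$$\mathcal D[Y](\tau,\sigma)\ge c\,e^{-1.09m}\psi\qquad\text{for all }\sigma,\tau\ge\tau_0 .$$

Moving energy between planes takes small tangential forces. They could violate convexity if the curve returned too close to itself, and a random choice of the five frequencies prevents this. The proof is in Appendix C.

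Fix such $N$ and $\lambda$. For a large parameter $\Lambda$, let $\tau_t=\log(A_t/\Lambda)$ and define
$$\bar x_t=z(\tau_t),\qquad x_t=\frac{A_t\bar x_t-A_{t-1}\bar x_{t-1}}t,\qquad y_t=\frac{x_{t-1}-x_t}{t+a}.\tag{4}$$
Given $\tau_0<0$, let $t_0$ be the first integer with $\tau_{t_0}\ge\tau_0$. We use (4) only for $t\ge t_0$.

**Lemma 7.** *Fix $\tau_0<0$ and $K>0$. For all large $\Lambda$ there are numbers $F_t$ such that*
$$F_t-F_s-\langle y_s,\bar x_t-\bar x_s\rangle\ge K\|y_t\|\,\|y_t-y_s\|\qquad(s,t\ge t_0).\tag{5}$$
*Moreover, $A_tF_t\to E_\infty$ and $t\|y_t\|\to0$. The errors $x_t-X(\tau_t)$ and $\Lambda y_t-Y(\tau_t)$ tend to zero as $t\to\infty$, and also uniformly in $t\ge t_0$ as $\Lambda\to\infty$.*

The proof is in Appendix D.

### 4.3 Failure of last-iterate convergence

**Theorem 2.** *Let $d\ge10$, $L>0$, $\gamma>0$ and $a\in\{0,1\}$. There are a convex $L$-smooth $f:\mathbb R^d\to\mathbb R$ with unique minimizer $0$ and $f(0)=0$, a starting point $x_0$, and a number $R>0$, such that Algorithm 1 satisfies*
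$$\bar x_t\to0,\qquad \|x_t\|\to R,\qquad t^2f(\bar x_t)\to\frac{2R^2}\gamma .$$
*Furthermore, $\inf_{t\ge0}f(x_t)>0$ and $\inf_{t\ge1}t^2f(\bar x_t)>0$.*

*Proof.* We may assume $\gamma=1$ and $L<1/2$. We may also assume $d=10$, since extra coordinates can carry a quadratic and start at zero. Let $C_0=\sup\|X\|$. Since $\|z(\tau)\|\to\infty$ as $\tau\to-\infty$, we can choose $\tau_0<0$ with
$$\|z(\tau_0)\|>10C_0,\qquad 2e^{-\tau_0}\|z(\tau_0)-X(\tau_0)\|>4\sup\|Y\| .$$
Apply Lemma 7 with $K=2+1/L$. As $\Lambda\to\infty$, we have $t_0\to\infty$ and $\tau_{t_0}\to\tau_0$. Throughout, $\Lambda$ is sufficiently large.

*Step 1: the first $t_0$ rounds.* We reach the state $(x_{t_0},\bar x_{t_0})$ with a constant gradient. Put
$$B_t=\sum_{s=t+1}^{t_0}(s+a),\qquad \beta_t=\frac1{A_t}\sum_{s=1}^tsB_s,\qquad q=\frac{\bar x_{t_0}-x_{t_0}}{\beta_{t_0}} .$$
Set $x_t=x_{t_0}+B_tq$ for $0\le t\le t_0$, and set $y_t=q$ for $1\le t\le t_0$, overwriting $y_{t_0}$. The weighted averages are $\bar x_t=x_{t_0}+\beta_tq$, which agrees with (4) at $t_0$. So the full sequences satisfy every equation of Algorithm 1, except that $y_t=\nabla f(\tilde x_t)$ remains to be arranged.

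The numbers $\beta_t$ decrease, and $\beta_{t_0}\sim A_{t_0}/2$. Hence $\|q\|=O(t_0^{-2})$ and $\Lambda\|q\|\to2e^{-\tau_0}\|z(\tau_0)-X(\tau_0)\|$. By the choice of $\tau_0$, we get $\|y_t\|\le\|q\|/4$ for all $t>t_0$.

*Step 2: interpolation.* Let $w_t=\tilde x_t-y_t/L=\bar x_t+(\eta_t-1/L)y_t$, and define
$$\varphi(w)=\sup_{s>t_0}\big\{F_s+\langle y_s,w-\bar x_s\rangle\big\}.$$
For $t>t_0$, inequality (5) shows that the term $s=t$ attains the supremum at $w_t$. Thus $\varphi$ is finite, convex and $\|q\|/4$-Lipschitz, and $y_t\in\partial\varphi(w_t)$.

Let $H(w)=\langle q,w\rangle-\varphi(w)$. This function increases in direction $q$, so $H(\bar x_t)\ge H(\bar x_{t_0})$ for $t\le t_0$. For $t>t_0$,
$$\bar x_{t_0}-\bar x_t=(1-A_{t_0}/A_t)(\bar x_{t_0}-\hat x),$$
where $\hat x$ is an average of $x_{t_0+1},\dots,x_t$. We have $\|\hat x\|,\|x_{t_0}\|\le2C_0$ and $\|\bar x_{t_0}\|\ge10C_0$. So this vector makes an angle of at most $\pi/3$ with $q$, and has length at least $16C_0/(t_0+2)$. Consequently
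$$H(\bar x_t)\le H(\bar x_{t_0})-\frac{4C_0\|q\|}{t_0+2}\qquad(t>t_0).$$
Replacing any $\bar x_t$ by $w_t$ changes $H$ by at most $2K\|q\|^2=O(\|q\|/t_0^2)$. Therefore some number $b$ satisfies $H(w_t)\ge b$ for $t\le t_0$ and $H(w_t)\le b$ for $t>t_0$.

The function $\Phi=\max(\varphi,\langle q,\cdot\rangle-b)$ now has $y_t\in\partial\Phi(w_t)$ for every $t\ge1$. Its Moreau envelope
$$f(x)=\min_w\Big\{\Phi(w)+\frac L2\|x-w\|^2\Big\}$$
is convex and $L$-smooth, and $\nabla f(\tilde x_t)=\nabla f(w_t+y_t/L)=y_t$. So our sequences are the run of Algorithm 1 on $f$.

*Step 3: the limits.* Since $\tilde x_t\to0$ and $y_t\to0$, the origin minimizes $f$. For $t>t_0$ we have $f(\tilde x_t)=\varphi(w_t)+\|y_t\|^2/(2L)$, so $f(\bar x_t)=F_t+O(\|y_t\|^2)$. Lemma 7 gives $f(0)=0$, $A_tf(\bar x_t)\to E_\infty$, and $\|x_t\|\to R:=\sqrt{E_\infty}$.

On the intervals of Lemma 5(d), the angle $\theta_j(\tau_t)$ makes unboundedly many turns, in increments tending to zero. By (3), the cluster points of $x_t$ therefore include the circle of radius $R$ in each of the five planes. If $x'$ is a minimizer, Lemma 1 says that $\langle x_t,x'\rangle$ converges. This forces $x'=0$.

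For the two infima it remains to check that no $x_t$ or $\bar x_t$ is zero. For $t\ge t_0$ this follows from $z\ne0$, $\|X\|\ge R$ and Lemma 7. The earlier points lie on the line through $x_{t_0}$ and $\bar x_{t_0}$. This line misses the origin for large $\Lambda$, because $X(\tau_0)$ and $z(\tau_0)$ are nonzero and orthogonal. ∎

**Remark:** The number five comes from Lemma 1. With $k$ planes sharing the motion equally, the radii are $t^{-2/k+o(1)}$, and the $x$-player moves by $t^{2/k-1+o(1)}$ per round. These movements must be square-summable. Five planes are enough, while four are exactly borderline.

## 5 Consequences for Nesterov's methods

With $a=0$, Algorithm 1 is the unconstrained Euclidean form of Nesterov's 1988 and 2005 methods [12, 13], as shown in [21]. With $a=1$ we have $\eta_t=\eta:=2\gamma$, and (1) gives the 1983 method [11] in the form used in [21]:
$$\bar x_t=\tilde x_t-\eta\nabla f(\tilde x_t),\qquad \tilde x_{t+1}=\bar x_t+\frac{t-1}{t+2}(\bar x_t-\bar x_{t-1}).\tag{6}$$

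**Corollary 1.** *For $0<\eta<1/L$, method (6) satisfies $t^2f(\bar x_t)\to0$ and $t\|\bar x_t-\bar x_{t-1}\|\to0$ whenever $d\le3$. For every $\eta>0$ and $d\ge10$, there are a convex $L$-smooth function and a starting point for which both limits are positive. On that function the iterates converge, but their path length up to time $T$ is asymptotic to a positive multiple of $\log T$.*

*Proof.* Combine Theorems 1 and 2 with the second identity in (1). ∎

## References

[1] V. Apidopoulos, J.-F. Aujol, C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.*, 2018.

[2] H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: COCV*, 2019.

[3] H. Attouch, J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.*, 2016.

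[4] R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[5] Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[6] A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 2015.

[7] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. *ICLR*, 2018.

[8] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[9] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint, 2025.

[11] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

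[12] Y. Nesterov. On an approach to the construction of optimal methods of minimization of smooth convex functions. *Ekonom. i Mat. Metody*, 1988.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[14] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

[15] D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

[16] S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

[17] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.

[18] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. Preprint, 2026.

[19] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.

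[20] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[21] J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

## Appendix A: Proof of Theorem 1(ii)

We use the notation of Section 3. Suppose $d\le7$ and $\liminf t^2f(\bar x_t)>0$. By (2), there is $c>0$ with $\langle\pi_t,\zeta_t\rangle\ge c/T$ throughout every late window.

The hypothesis of Lemma 4 must fail for $k=2$. So along some sequence of windows, $\sum_t\operatorname{dist}(\pi_t,\mathbb R\ell)\to0$ for unit vectors $\ell$. Since $\sum_t\|\pi_t\|=O(1)$, we can pass to a subsequence and take $\ell$ fixed. Write $\pi_t=a_t\ell+e_t$ and $\xi_t=\langle\ell,\zeta_t\rangle\in[-1,1]$, so that
$$\sum_t|a_t|=O(1),\qquad \sum_t\|e_t\|=o(1),\qquad a_t\xi_t\ge\frac cT-\|e_t\|.\tag{7}$$
Among the indices with $\ell_j\ne0$, let $j$ minimize $r_j$, and put $P_t=-r_jx_{t,j}/\ell_j$. Then $|P_t|=O(r_j)=o(1)$ and $P_t-P_{t-1}=a_t+e_{t,j}/\ell_j$. By (1),
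$$|\xi_t-\xi_{t-1}|=O\big(1/(Tr_j)\big)=o(1).$$
Hence $|P_{t-1}|\,|\xi_t-\xi_{t-1}|\le C_1/T$ for a constant $C_1$.

Fix $p,\delta\in(0,1)$, and set $w(\xi)=\max(|\xi|,\delta)^{p-1}$ and $\phi(\xi)=\xi w(\xi)$. By (7) and summation by parts,
$$\frac cT\sum_tw(\xi_t)\le\sum_ta_t\phi(\xi_t)+o(1)\le\sum_t|P_{t-1}|\,|\phi(\xi_t)-\phi(\xi_{t-1})|+o(1).$$
If $|\xi_t|>2\delta$ and $T$ is large, the slope of $\phi$ between $\xi_{t-1}$ and $\xi_t$ is at most $2p\,w(\xi_t)$. In the other rounds the slope is at most $\delta^{p-1}$. Summing (7) over those rounds shows that they form a fraction $O(\delta)+o(1)$ of the window. Therefore
$$(c-2C_1p)\,\frac1T\sum_tw(\xi_t)\le C_2\delta^p+o(1),$$
with $C_2$ independent of $p$ and $\delta$. Since $w\ge1$ on $[-1,1]$, taking $p<c/(4C_1)$ and then $\delta$ small gives a contradiction. ∎

## Appendix B: Proof of Lemma 5

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $b(\tau)=b_0+\int_0^\tau\chi$ for a large constant $b_0$, and define
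$$p_j=\frac{\exp\big(b^{1/4}\cos(\sqrt b-2\pi j/5)\big)}{\sum_{l=1}^5\exp\big(b^{1/4}\cos(\sqrt b-2\pi l/5)\big)},\qquad \kappa_j=\frac{\chi}{1+b^{-1/8}+b^2p_j},$$
$$E=\exp\Big(-\frac23\int_0^\tau\sum_j\kappa_jp_j\Big),\qquad E_j=p_jE,\qquad \rho_j=1-\kappa_j-\frac{E_j'}{E_j}.$$

(a) The first identity holds by definition. It turns the second into $\frac32E'+\sum_j\kappa_jE_j=0$, which holds by the choice of $E$.

(b) We have $(\log p_j)'=O(b^{-1/4})$, and each higher derivative of $\log p_j$ is bounded. The logarithm of each term in the denominator of $\kappa_j$ has bounded derivatives. Hence $\kappa_j$ and $\rho_j$ are bounded together with their derivatives. Since $E'\le0$,
$$\rho_j\ge\tfrac12b^{-1/8}-O(b^{-1/4})\ge\tfrac14b^{-1/8}$$
when $b_0$ is large. Also $\kappa_j\ge1/(3b^2)$ for $\tau\ge1$. For $\tau\le0$, we have $\kappa_j=0$ and $E_j$ constant, so $\rho_j=1$.

(c) The bound $\kappa_jp_j\le b^{-2}$ gives $E_\infty>0$ and $E'\to0$. Also $\log E_j=O(\tau^{1/4})$. Divide the circle into five equal arcs according to which cosine is largest. When $\sqrt b$ stays a fixed distance from the endpoints, $\kappa_j\to0$ on arc $j$ and $\kappa_j\to1$ on the other four. Since $\sqrt b$ equidistributes modulo $2\pi$, we get $\int_0^\tau\kappa_j=4\tau/5+o(\tau)$. Integrating the definition of $\rho_j$ gives $\int_0^\tau\rho_j=\tau/5+o(\tau)$.

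(d) Take unit intervals around the times at which $\sqrt b\equiv2\pi j/5\pmod{2\pi}$. ∎

## Appendix C: Proof of Lemma 6

Let $I_0=(-\infty,3]$, and let $I_n=[n,n+3]$ for $n\ge1$. For a pair $\sigma,\tau$ put $n=\max(0,\lfloor m\rfloor)$ and $\Omega=Ne^{n/5}$. Call the pair *near* if both points lie in $I_n$, and *far* otherwise.

In this appendix, $\lesssim$ and $\asymp$ hide factors $C_n$ with $\log C_n=o(n)$. Until Step 4, these factors do not depend on $N$ or $\lambda$. By Lemma 5, on $I_n$ we have
$$r_j(\tau)\asymp e^{n-\tau}/\Omega,\qquad \omega_j(\tau)\asymp e^{\tau-n}\Omega,\qquad c_j(\tau)\asymp e^{-n}\Omega .$$

**Step 1: choosing the frequencies.** Write $\Delta_j=\theta_j(\tau)-\theta_j(\sigma)$. For a near pair let
$$\delta^2=\sum_j(1-\cos\Delta_j),\qquad k=\Omega\,|e^{\tau-n}-e^{\sigma-n}|\le e^3\Omega .$$
We claim that for every $N$, some $\lambda\in[1,2]^5$ gives
$$\delta\gtrsim\min(k,k^{-3/4})\quad\text{for all near pairs.}\tag{8}$$

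Use the variable $v=e^{\tau-n}\in(0,e^3]$ and write $d\theta_j/dv=\lambda_j\phi_j(v)$. The function $\phi_j$ does not depend on $\lambda$, and for $n=0$ it is constant on $v\le1$. There is $Q=Q_n\ge1$, independent of $N$ and with $\log Q_n=o(n)$, such that
$$\Omega/Q\le\phi_j\le Q\Omega,\qquad|\phi_j'|\le Q\Omega .$$
If $v$ corresponds to the earlier point of the pair, then $|\Delta_j|=\lambda_j\int_v^{v+k/\Omega}\phi_j$. When $Qk\le1$ we get $k/Q\le|\Delta_1|\le2$, so (8) holds.

Now consider the pairs with $2^l\le Qk\le2^{l+1}$, where $l\ge0$. Draw $\lambda$ uniformly from $[1,2]^5$ and set
$$\epsilon=\epsilon_0(n+1)^{-1}Q^{-4}2^{-3l/4}.$$
In the coordinates $(2^lv,Qk)$, these pairs range over a convex set of diameter $O(2^l)$, on which every $|\Delta_j|$ is $5$-Lipschitz. Take an $\epsilon/5$-net with $O(4^l\epsilon^{-2})$ points.

At a net point, the five numbers $|\Delta_j|$ are independent. Each is uniform on an interval $[B,2B]$ with $B\ge Q^{-2}$, so it lies within $2\epsilon$ of $2\pi\mathbb Z$ with probability $O(Q^2\epsilon)$. The probability that some pair has all five phases within $\epsilon$ of $2\pi\mathbb Z$ is therefore
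$$O(4^lQ^{10}\epsilon^3)=O\big(\epsilon_0^3(n+1)^{-3}2^{-l/4}\big).$$
For a small absolute constant $\epsilon_0$, the sum over $n$ and $l$ is below one. This proves (8).

**Step 2: the centripetal force.** Let $Y^0=(c_je^{i\theta_j})_j$. Direct computation gives
$$\mathcal D[Y^0]=\sum_j\int_\sigma^\tau\big(c_j(s)-c_j(\sigma)\big)r_j'(s)\,ds+\sum_jc_j(\sigma)r_j(\tau)(1-\cos\Delta_j).$$
Every term is nonnegative, because $c_j$ and $r_j$ are nonincreasing. For near pairs, the two sums and Lemma 5(b) give
$$\mathcal D[Y^0]\gtrsim e^{-\tau}\delta^2,\qquad\text{and}\qquad \mathcal D[Y^0]\gtrsim e^{-n}u^2\ \text{ if }n\ge1.\tag{9}$$
For far pairs, the interval $[n+1,n+3]$ lies between $\sigma$ and $\tau$. Hence
$$\mathcal D[Y^0]\ge\begin{cases}\big(c_1(n+1)-c_1(n+2)\big)\big(r_1(n+2)-r_1(n+3)\big)\gtrsim e^{-n},&\sigma<\tau,\\[2pt] \big(c_1(n+2)-c_1(n+3)\big)\big(r_1(\tau)-r_1(n+2)\big)\gtrsim e^{-\tau},&\tau<\sigma.\end{cases}\tag{10}$$

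**Step 3: the remaining force.** Let $U=Y-Y^0$. Differentiating $z$ twice gives $U_j=c_j\varepsilon_je^{i\theta_j}$, where
$$\varepsilon_j=\frac{\rho_j-\rho_j^2+\rho_j'}{\omega_j^2}-\frac i{\omega_j}\Big(\frac{E_j'}{2E_j}+1-\rho_j\Big).$$
Thus $U=0$ on $(-\infty,0]$. Moreover,
$$\langle U,z'\rangle=e^{-\tau}\sum_jE_j\big(-\rho_j\operatorname{Re}\varepsilon_j+\omega_j\operatorname{Im}\varepsilon_j\big),$$
and the terms containing $\operatorname{Im}\varepsilon_j$ sum to zero by Lemma 5(a). On $I_n$ we therefore have
$$|\operatorname{Re}\varepsilon_j|\lesssim\Omega^{-2},\quad|\operatorname{Im}\varepsilon_j|\lesssim\Omega^{-1},\quad\|U\|\lesssim e^{-n},\quad\|U'\|\lesssim e^{-n}\Omega,\quad|\langle U,z'\rangle|\lesssim e^{-n}\Omega^{-2}.\tag{11}$$
We bound $\mathcal D[U]=\int_\sigma^\tau\langle U,z'\rangle-\langle U(\sigma),z(\tau)-z(\sigma)\rangle$ in three cases.

*Near pairs with $k\le1$.* Either both points are nonpositive and $\mathcal D[U]=0$, or both exceed $-1$. In the latter case $u\lesssim k/\Omega$ and $\|z'\|\lesssim1$, so $|\mathcal D[U]|\lesssim e^{-n}\Omega u^2\lesssim e^{-n}k^2/\Omega$.

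*Near pairs with $k>1$.* We have
$$\langle U(\sigma),z(\tau)\rangle=\sum_jc_j(\sigma)r_j(\tau)\big(\operatorname{Re}\varepsilon_j(\sigma)\cos\Delta_j+\operatorname{Im}\varepsilon_j(\sigma)\sin\Delta_j\big).$$
Using this also at $\tau=\sigma$, we get $|\mathcal D[U]|\lesssim e^{-\tau}(\Omega^{-2}+\Omega^{-1}\delta)$. Here $\delta\gtrsim\Omega^{-3/4}$ by (8).

*Far pairs.* Summing (11) over blocks bounds the integral by $e^{-n}\Omega^{-2}$, up to the hidden factor. The other term is at most $2\|U(\sigma)\|\,\|z(m)\|$, and it vanishes if $\sigma\le0$. So $|\mathcal D[U]|\lesssim e^{-n}/\Omega$ when $\sigma<\tau$, and $|\mathcal D[U]|\lesssim e^{-\tau}/\Omega$ when $\tau<\sigma$.

Comparing with (8)–(10), in every case
$$|\mathcal D[U]|\le C_nN^{-1/4}e^{-n/20}\,\mathcal D[Y^0].$$
Since $\log C_n=o(n)$, a large $N$ gives $\mathcal D[Y]\ge\frac12\mathcal D[Y^0]$ for all pairs.

**Step 4: conclusion.** Fix this $N$, restrict to $\sigma,\tau\ge\tau_0$, and let constants depend on $N$ and $\tau_0$. Far pairs satisfy the lemma by (10). For near pairs, $k\asymp\Omega u$. If $n=0$ or $k\le1$, then (8) and (9) give $\mathcal D[Y]\gtrsim e^{-n}\Omega^2u^2\gtrsim e^{-n}\psi$. Otherwise,
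$$\mathcal D[Y]\gtrsim e^{-n}\big((\Omega u)^{-3/2}+u^2\big)\ge e^{-n}\Omega^{-3/7}u,$$
as one sees by comparing $u$ with $\Omega^{-3/7}$. The lemma follows because $u\ge\psi$ and $\frac37\cdot\frac15<0.09$. ∎

## Appendix D: Proof of Lemma 7

Here $\lesssim$ hides a factor $C_\epsilon e^{\epsilon\tau}$, or $C_\epsilon e^{\epsilon m}$ for pairs, where $\epsilon>0$ is arbitrary. The constants may depend on $N$ and $\tau_0$, but not on $\Lambda$.

Extend (4) to real $t$, and regard $X$ as a function of $t$ through $\tau=\tau_t$. Dots denote derivatives in $t$. The variable $t$ is within a constant factor of $\Lambda^{1/2}e^{\tau/2}$. Let $\nu=e^{\tau/5}/t$. By (3) and Lemma 5,
$$\|d^kX/dt^k\|\lesssim\nu^k\qquad(0\le k\le3).$$

The derivative of $A_tz(\tau_t)$ with respect to $A_t$ is $X$. Hence
$$x_t=\int_0^1X(t-s)\Big(1+\frac{1/2-s}t\Big)ds .$$
The weight integrates to one, so the $k$-th derivative of $x_t-X(t)$ is $\lesssim\nu^{k+1}$ for $k\le2$. It follows that $x_t-x_{t-1}-\dot X(t)$ is $\lesssim\nu^2$, with derivative $\lesssim\nu^3$.

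Define $Y_\Lambda(\tau_t)=\Lambda y_t$, and note that $Y=-\Lambda\dot X/(t+\frac12)$. The preceding estimates give
$$\|Y_\Lambda-Y\|\lesssim\frac{\Lambda\nu^2}t\lesssim\Lambda^{-1/2}e^{-1.1\tau},\qquad\|(Y_\Lambda-Y)'\|\lesssim\Lambda^{-1/2}e^{-1.1\tau}e^{\tau/5}.\tag{12}$$
Together with $\|x_t-X\|\lesssim\nu$, this proves the assertions about the two errors. Since $z'$ is bounded on $[\tau_0,\infty)$, (12) also yields
$$|\mathcal D[Y_\Lambda-Y]|\lesssim\Lambda^{-1/2}e^{-1.1m}\psi.\tag{13}$$
For $u\le1$, this follows by bounding the integrand with either estimate in (12). For $u>1$, integrate the first estimate and use that $z$ is bounded.

Next, $\|Y_\Lambda\|\lesssim e^{-0.8\tau}$ and $\|Y_\Lambda'\|\lesssim e^{-0.6\tau}$. In particular, $t\|y_t\|\to0$. For distinct integers $s,t\ge t_0$, take $(\sigma,\tau)=(\tau_s,\tau_t)$. Then $\min(1,u)\gtrsim\Lambda^{-1/2}e^{-m/2}$, and therefore
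$$\Lambda\|y_t\|\,\|y_t-y_s\|\lesssim\Lambda^{-1}e^{-1.6m}\min(1,e^{m/5}u)\lesssim\Lambda^{-1/2}e^{-1.1m}\psi.\tag{14}$$

Set
$$F_t=-\frac1\Lambda\int_{\tau_t}^\infty\langle Y_\Lambda,z'\rangle .$$
The left side of (5) equals $\Lambda^{-1}\mathcal D[Y_\Lambda](\tau_t,\tau_s)$. Since $1.09<1.1$, the lower bound of Lemma 6 dominates (13) and $K$ times (14) for all pairs once $\Lambda$ is large. This proves (5).

Finally, by (11), (12) and Lemma 5(a) and (c),
$$-e^\tau\langle Y_\Lambda,z'\rangle=\sum_j\rho_jE_j+o(1)=E+\tfrac12E'+o(1)\longrightarrow E_\infty .$$
Integrating, and using $A_t=\Lambda e^{\tau_t}$, gives $A_tF_t\to E_\infty$. ∎
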